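\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\R}{\mathcal{R}}

\title{Learning Without Losing to Round Robin\\ in Online Estimation of Bernoulli Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent observes one of $n$ coins at each time step and reports the sample means of all of them. Existing learning policies improve on round robin when the variances of the coins differ enough, but they can do worse when the variances are close. We ask whether a policy can beat round robin at \emph{every} vector of biases, in exact mean squared error. For the error at a single time step, the answer is no: a policy that is nowhere worse than round robin must have exactly its counts. Once all counts exceed an absolute constant, balanced allocations are the only fixed allocations that cannot be dominated. Our main result shows that the answer is reversed for the cumulative error. For every $n\ge2$, one policy beats round robin at all biases that are not all $0$ or $1$, and at all horizons beyond a constant multiple of $n$. The same policy has regret bounded by a constant, uniformly in the biases and the horizon, against the greedy policy that knows the biases. An analogous guarantee holds with round robin replaced by any fixed sequence that selects each coin with positive frequency.
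\end{abstract}

\section{Introduction}
This paper studies whether an agent that estimates the biases of $n$ coins online must give something up in order to learn. We work in the model of Satsangi \cite{satsangi}. The agent observes one coin per time step, predicts every bias by its sample mean, and is charged the squared error summed over coins and time steps.

The main result of \cite{satsangi} is that, when the biases are known, a greedy sequence is the best fixed sequence of actions. It minimizes the error at all time steps at once, so planning ahead is unnecessary. When the biases are unknown, the default is round robin, and the experiments of \cite{satsangi} show learning policies outperforming it on randomly drawn biases. An agent who considers abandoning the default would like such an improvement to hold whatever the biases are.

This seems too much to ask. When all variances are equal, round robin is the greedy sequence, and a learner can only react to noise. However, this reasoning uses the formula $\sigma^2/N$ for the error of a sample mean, which fails when $N$ depends on the outcomes \cite[Remark~2]{satsangi}. We compute the exact error, and find that the answer depends on whether it is measured once or accumulated. Our contributions are the following.
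\begin{itemize}
\item We show that round robin cannot be dominated at any single time step. We also show that every unbalanced fixed allocation with large enough counts is dominated (Theorem~\ref{th:single}).
\item We prove that, for the cumulative error, every fixed sequence that selects each coin infinitely often is strictly dominated (Theorem~\ref{th:cumulative}). This includes round robin, and the greedy sequence for any guess in $(0,1)^n$, which is beaten even when the guess is correct.
\item We construct a policy that strictly dominates round robin and has uniformly bounded regret against the greedy policy that knows the biases (Theorem~\ref{th:learn}).
\end{itemize}
Thus planning across time steps becomes necessary when the biases are unknown. A policy that dominates round robin in total must lose to it, for some biases, at every step at which their counts can differ.

\section{Related Work}
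Allocating samples to estimate several means is studied in \cite{antos,carpentier,aznag}, with the best allocation for known variances \cite{neyman} as the benchmark. For the sum of errors, \cite{aznag} obtain regret $\tilde O(T^{-2})$ at a given final time $T$, for the objective $\E\sum_a\sigma_a^2/N_a$. Such bounds allow a positive excess over round robin when the variances are equal. Under that objective a strict improvement at equal variances is impossible. Our objective is the actual squared error.

The closest comparisons with balanced sampling are \cite{cai,lin,yamin}. Cai and Rafi \cite{cai} show that Neyman allocation estimated from a small pilot can be worse than balance. Lin, Ham and Bojinov \cite{lin} ask when adaptivity improves on uniform sampling in finite samples. For an inverse-propensity estimator they give an instance-by-instance criterion, under which strict improvement requires unequal variances. Yamin \cite{yamin} shows that balance is minimax in two-wave experiments, and gives a rule that retains its worst-case protection with high probability. These works measure the final error, and none gives a design that improves on balance at every parameter.

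Dominance at every parameter has been studied for error exponents in best-arm identification. Uniform sampling cannot be dominated for two Bernoulli arms \cite{wang}, and it can for three or more Gaussian arms \cite{imbens}. Our question is modeled on theirs. Our comparisons are exact at finite horizons, and the answer does not depend on the number of arms.

Several of our tools are classical. Lemma~\ref{lem:identity} is an application of the second Bartlett identity; first-order counterparts for the bias appear in \cite{bowden,shin}. Integrating by parts against a prior to analyze a sequential design is Woodroofe's method \cite{woodroofe}. Symmetric beta priors with parameter of order $\sqrt m$ arise in minimax estimation from $m$ tosses \cite{hodges}. The separation argument in Lemma~\ref{lem:pair} is the one behind Wald's complete class theorem \cite{wald}. Section~\ref{sec:learn} uses an optimistic index as in \cite{satsangi,aznag} and a last-selection argument as in \cite{carpentier}. We have not found Theorems~\ref{th:single}--\ref{th:learn} in the literature.

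\section{Background}
We collect a few facts about one coin. Write $q=1-p$, $v=pq$, and $D=v\,\frac{d}{dp}$. Direct differentiation gives
\begin{align}
D^2\big(p^kq^{s-k}\big)&=\big((k-sp)^2-sv\big)\,p^kq^{s-k},\label{eq:score}\\
D^2v^k&=\big(k^2-(4k^2+2k)v\big)\,v^k.\label{eq:power}
\end{align}

\paragraph{Beta priors.} For $\gamma>0$, the $\mathrm{Beta}(\gamma,\gamma)$ density is proportional to $v^{\gamma-1}$. For a polynomial $u$, integrate $\int(vu')'v^\gamma\,dp$ by parts twice. The boundary terms vanish, and Equation~\eqref{eq:power} gives
\begin{equation}\label{eq:parts}
\int_0^1 (D^2u)\,v^{\gamma-1}dp=\int_0^1 u\,\big(\gamma^2-(4\gamma^2+2\gamma)v\big)\,v^{\gamma-1}dp .
\end{equation}
After $K$ ones in $N$ observations, the posterior mean of $v$ is
\begin{equation}\label{eq:posterior}
\frac{(K+\gamma)(N-K+\gamma)}{(N+2\gamma)(N+2\gamma+1)}\le\frac14\left(1-\frac1{N+2\gamma+1}\right).
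\end{equation}

\paragraph{Tail bounds.} By Hoeffding's inequality, the mean of $k$ independent variables in $[0,\frac12]$ deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-8k\epsilon^2}$. By Chernoff's bound, a sum $X$ of independent indicators satisfies $\Pr(X\ge r)\le(e\,\E X/r)^r$ for $r>\E X$.

\section{Problem Setting}
There are $n\ge2$ coins, or arms, with biases $\bp\in[0,1]^n$. We write $q_a=1-p_a$, $v_a=\sigma_a^2=p_aq_a$, and $V=\sum_av_a$. The $i$-th observation of arm $a$ is $Z_{a,i}\sim\mathrm{Bernoulli}(p_a)$, and all observations are independent. Each arm starts with one observation, and one more arm is observed at each time $t\ge1$. A policy chooses this arm from the history and from independent randomization. It is given neither $\bp$ nor the horizon.

Let $N_t=(N_{a,t})_a$ be the counts after $t$ steps, so that $\sum_aN_{a,t}=t+n$, and let $\hat p_{a,t}$ be the sample means. The error at time $t$ and the cumulative loss of \cite{satsangi} are
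\[
\ell_t(\bp,\pi)=\sum_a\E\big[(\hat p_{a,t}-p_a)^2\big],\qquad L(\bp,h,\pi)=\sum_{t=0}^{h-1}\ell_t(\bp,\pi).
\]
Put $F(x)=\sum_av_a/x_a$. A \emph{fixed sequence} $\rho$ is an infinite sequence of actions chosen in advance. It has deterministic counts $N^\rho_t$ and error $F(N^\rho_t)$. \emph{Round robin} is the sequence $1,2,\dots,n,1,2,\dots$. The \emph{greedy sequence} $\pi^g$ for $\bp$ always selects an arm maximizing $v_a/(N_a(N_a+1))$. All we need about it is the Cauchy--Schwarz bound
\begin{equation}\label{eq:oracle}
\ell_t(\bp,\pi^g)\ge\frac{(\sum_a\sigma_a)^2}{t+n}.
\end{equation}

\section{From Rewards to Reward Operators}
We begin with the exact error of an adaptive policy. Let $D_a=v_a\,\partial/\partial p_a$.

\begin{lemma}\label{lem:identity}
For every policy and every $t$,
\[
\ell_t(\bp,\pi)=\sum_a\Big(v_a\,\E\big[N_{a,t}^{-1}\big]+D_a^2\,\E\big[N_{a,t}^{-2}\big]\Big),
\]
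where the expectations are polynomials in $\bp$.
\end{lemma}
\begin{proof}
A history with $K_a$ ones among $N_a$ observations of each arm $a$ has probability $P=c\prod_ap_a^{K_a}q_a^{N_a-K_a}$, where $c$ does not depend on $\bp$. By Equation~\eqref{eq:score}, $(K_a-N_ap_a)^2P=N_av_aP+D_a^2P$. Divide by $N_a^2$, and sum over arms and over the finitely many histories of length $t$.
\end{proof}

For an integer $m\ge1$, define
\[
\alpha_m=\frac1m-\frac1{m+1},\qquad\beta_m=\frac1{m^2}-\frac1{(m+1)^2},\qquad \R_{a,m}=\alpha_mv_a+\beta_mD_a^2 .
\]
By Lemma~\ref{lem:identity}, if the count of arm $a$ is raised from $m$ to $m+1$ on an event of probability $f(\bp)$, its error falls by $\R_{a,m}f$. For $f=1$ this is the greedy reward $v_a/(m(m+1))$ of \cite{satsangi}. In particular, if fixed counts $(i,j+1)$ of arms $1$ and $2$ are changed to $(i+1,j)$ on such an event, the total error falls by
\begin{equation}\label{eq:swap}
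(\R_{1,i}-\R_{2,j})f .
\end{equation}

Call a polynomial \emph{$(i,j)$-observable} if it is a nonnegative combination of products $p_1^kq_1^{k'}p_2^lq_2^{l'}$ with $k+k'\le i$ and $l+l'\le j$. Each product is the probability that the two arms begin with specified strings. By choosing one product at random, a policy holding $i$ and $j$ observations can act on an event whose probability is a positive multiple of the polynomial.

Finally, define $\kappa_m$ and $\gamma_m>0$ by
\[
\kappa_m=\frac{\alpha_m}{\beta_m}=\frac{m(m+1)}{2m+1}=4\gamma_m^2+2\gamma_m .
\]
By Equation~\eqref{eq:power}, $v_a^{\gamma_m}$ is an eigenfunction of $\R_{a,m}$ with eigenvalue $\beta_m\gamma_m^2$. This fact drives both parts of the next theorem.

\section{Admissibility at a Single Time Step}
An \emph{allocation} at time $t$ is a vector $M$ of positive integers with sum $t+n$. It is \emph{balanced} if its entries differ by at most one, as the counts of round robin do.

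\begin{theorem}\label{th:single}
There is an absolute constant $m_0$ such that the following hold for every $n\ge2$, every $t$, and every allocation $M$ at time $t$.
\begin{enumerate}
\item[(a)] If $M$ is balanced and a policy satisfies $\ell_t(\bp,\pi)\le F(M)$ for all $\bp$, then $N_t=M$ almost surely under every $\bp$.
\item[(b)] If $m_0\le M_a\le M_b-2$ for some arms $a,b$, then some policy satisfies $\ell_t(\bp,\pi)\le F(M)$ for all $\bp$, with strict inequality on $(0,1)^n$.
\end{enumerate}
\end{theorem}

For part (a), we use the eigenfunction to define a prior. For part (b), we would like to take $f=v_1^{\gamma_i}v_2^{\gamma_j}$ in Equation~\eqref{eq:swap}. This is not a polynomial, and the following lemma supplies a substitute.

\begin{lemma}\label{lem:unbalanced}
There is an absolute constant $m_0$ such that, for all $j>i\ge m_0$, some $(i,j)$-observable $f$ makes $(\R_{1,i}-\R_{2,j})f$ nonnegative on $[0,1]^2$ and positive on $(0,1)^2$.
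\end{lemma}
\begin{proof}
Fix $m$, and write $\gamma=\gamma_m$, $\kappa=\kappa_m$ and $y=(p-q)^2=1-4v$. For $k\in\{\lfloor\gamma\rfloor,\lceil\gamma\rceil\}$, let $\theta=k-\gamma\in(-1,1)$ and
\[
g=v^k(1+\theta y)=(1+\theta)v^k-4\theta v^{k+1}=v^k\big[(1+\theta)(p^2+q^2)+2(1-\theta)pq\big].
\]
The last form shows that $g$ is positive on $(0,1)$ and observable from $2k+2$ tosses. Since $\gamma_m\sim\sqrt{m/8}$, we have $2k+2\le m$ for large $m$.

Equation~\eqref{eq:power} gives $(\kappa v+D^2-\gamma^2)v^r=(r-\gamma)\big[(r+\gamma)y-2v\big]v^r$. Applying this with $r=k$ and $r=k+1$,
\[
(\kappa v+D^2-\gamma^2)g=\theta(1+\theta)\,v^k\big[(k+\gamma)y^2-6vy\big].
\]
As $6v\le\frac32$, the bracket is at least $-9/(16(k+\gamma))$. If $k=\lceil\gamma\rceil$, then $0\le\theta(1+\theta)\le2$ and $g\ge v^k$, so the right side is at least $-g/\gamma$. If $k=\lfloor\gamma\rfloor$, then $\theta\le0$ and $g\ge(1+\theta)v^k$, so the right side is at most $g/\gamma$. Denote the two choices by $\overline g_m$ and $\underline g_m$, respectively. With $\eta_m^\pm=\beta_m\gamma_m^2(1\pm\gamma_m^{-3})$, we have shown that, as functions of $p_a$,
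\[
\R_{a,m}\,\overline g_m\ge\eta_m^-\,\overline g_m,\qquad \R_{a,m}\,\underline g_m\le\eta_m^+\,\underline g_m .
\]
Now $\beta_m\gamma_m^2=\frac{\alpha_m}4\big(1-\frac1{2\gamma_m+1}\big)$ and $\gamma_{m+1}-\gamma_m=O(m^{-1/2})$. Therefore
\[
\frac{\eta_{m+1}^+}{\eta_m^-}=\frac m{m+2}\big(1+O(m^{-3/2})\big)<1
\]
for large $m$. Hence $\eta_j^+<\eta_i^-$ whenever $j>i\ge m_0$, for a suitable $m_0$. The product $f=\overline g_i(p_1)\,\underline g_j(p_2)$ then satisfies $(\R_{1,i}-\R_{2,j})f\ge(\eta_i^--\eta_j^+)f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:single}]
For (b), apply Lemma~\ref{lem:unbalanced} to arms $a,b$ with $i=M_a$ and $j=M_b-1$. Collect all observations of $M$ except the last one of arm $b$. Give that observation to arm $a$ on an event with probability proportional to $f$, and to arm $b$ otherwise. Equation~\eqref{eq:swap} proves the claim.

For (a), let $m=\min_aM_a$, $\gamma=\gamma_m$, $\kappa=\kappa_m$ and $N_a=N_{a,t}$. Draw the biases independently from $\mathrm{Beta}(\gamma,\gamma)$, and let $\bar\E$ denote expectation over both the biases and the history.

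\emph{Step 1: the average error.} By Lemma~\ref{lem:identity} and Equation~\eqref{eq:parts},
\[
\bar\E\,\ell_t(\bp,\pi)=\bar\E\sum_a\left[v_a\Big(\frac1{N_a}-\frac\kappa{N_a^2}\Big)+\frac{\gamma^2}{N_a^2}\right].
\]
Let $Q(N)=\frac{(N-m)(N-m-1)}{(2m+1)N^2}$. It vanishes at $m$ and $m+1$ and is positive at all other positive integers. Clearing denominators verifies that
\[
\frac1N-\frac\kappa{N^2}=\frac1{2m+1}-Q(N),\qquad
\frac1{N^2}=\frac1{m^2}-\beta_m(N-m)+\frac{\kappa+N}{\kappa^2}\,Q(N).
\]
Since $\sum_aN_a=t+n$, the terms without $Q$ have the same average for every policy. As $Q(M_a)=0$ for all $a$,
\begin{equation}\label{eq:bayes}
\bar\E\big[\ell_t(\bp,\pi)-F(M)\big]=\bar\E\sum_aQ(N_a)\left[\frac{\gamma^2(\kappa+N_a)}{\kappa^2}-v_a\right].
\end{equation}

\emph{Step 2: the counts are balanced.} The posterior does not depend on the policy, so conditioning on the history replaces $v_a$ by the posterior mean in Equation~\eqref{eq:posterior}. Put $u=2\gamma+1$, so that $\kappa=2\gamma u$. The bracket in Equation~\eqref{eq:bayes} then becomes at least
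\[
\frac14\Big(1-\frac1u+\frac{N_a}{u^2}\Big)-\frac14\Big(1-\frac1{N_a+u}\Big)=\frac{N_a^2}{4u^2(N_a+u)}>0 .
\]
The left side of Equation~\eqref{eq:bayes} is nonpositive by hypothesis. So both sides vanish, and $N_a\in\{m,m+1\}$ on every history that the policy can produce. Moreover, the polynomial $F(M)-\ell_t(\bp,\pi)$ is nonnegative with average zero, so it is identically zero.

\emph{Step 3: the counts equal $M$.} Let $f_a(\bp)=\E[N_a]-M_a$. Each $f_a$ has constant sign, and $\sum_af_a=0$. By Lemma~\ref{lem:identity}, $\sum_a\R_{a,m}f_a=F(M)-\ell_t(\bp,\pi)=0$. Hence
\[
\sum_a(\kappa v_a+D_a^2-\gamma^2)f_a=0 .
\]
Average this identity under the prior over all biases except $p_a$. By Equation~\eqref{eq:parts}, the terms for the other arms vanish. The partial average $\bar f_a(p_a)$ of $f_a$ therefore satisfies $(\kappa v_a+D_a^2-\gamma^2)\bar f_a=0$. If $\bar f_a$ had leading term $cp_a^d$ with $c\neq0$, the coefficient of $p_a^{d+2}$ would be $c(d(d+1)-\kappa)$. This is nonzero, because $2m+1$ is coprime to $m(m+1)$ and so $\kappa$ is not an integer. Thus $\bar f_a=0$. Since $f_a$ has constant sign, $f_a=0$. Since $N_a-M_a$ has constant sign, $N_a=M_a$ almost surely.
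\end{proof}

\begin{remark}
Steps 1 and 2 show that, with sample means as the predictions, round robin is exactly Bayes optimal at each time step among all adaptive policies. However, the prior $\mathrm{Beta}(\gamma_m,\gamma_m)$ changes from one round to the next. The next section shows that no single prior works for all rounds.
\end{remark}

\section{Inadmissibility of Fixed Sequences}
An example shows how accumulating the error changes the answer. Take $n=2$, and consider the version of round robin that orders the two arms by a fair toss in each round. Round $m$ starts from counts $(m,m)$. Let $I_a$ indicate that the first two observations of arm $a$ differ, so that $\E[I_a]=2v_a$. Now let arm $1$ go first in round $m$ with probability $\frac12+c_m(I_1-I_2)$, where $c_2=-\frac7{40}$, $c_3=\frac12$, and $c_m=0$ otherwise. Since $c_2\beta_2+c_3\beta_3=0$, the second derivatives in Lemma~\ref{lem:identity} cancel. For every $h\ge6$ the loss falls by exactly
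\[
\sum_{m=2}^32c_m(\R_{1,m}-\R_{2,m})(v_1-v_2)=2(c_2\alpha_2+c_3\alpha_3)(v_1-v_2)^2=\frac{(v_1-v_2)^2}{40}.
\]
This policy favors the arm that looks \emph{less} variable in round 2, in order to offset the effect of favoring the other arm in round 3.

The example gains nothing at equal variances, and it relies on a randomized baseline. The next theorem removes both limitations.

\begin{theorem}\label{th:cumulative}
Let $\rho$ be a fixed sequence that selects every arm infinitely often. There are a policy $\pi_0$, a time $T_0$ and a constant $c>0$ such that $\pi_0$ has the same counts as $\rho$ at all times $t\ge T_0$, and
\[
L(\bp,h,\pi_0)\le L(\bp,h,\rho)-cV\qquad\text{for all }\bp\in[0,1]^n\text{ and }h\ge T_0 .
\]
For round robin one can take $T_0\le Kn$ and $c\ge n/K$, where $K$ is an absolute constant.
\end{theorem}

The proof rearranges two arms at a time, say arms $1$ and $2$. Call the times at which $\rho$ selects one of them \emph{slots}. The two counts trace a lattice path, with one step per slot. The path has an \emph{$A$-turn} at $(i,j)$ if it visits $(i,j),(i,j+1),(i+1,j+1)$. It has a \emph{$B$-turn} at $(i,j)$ if it visits $(i,j),(i+1,j),(i+1,j+1)$. Both occur infinitely often.

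We use two kinds of \emph{moves}. Each is carried out on an event whose probability $f$ is observable from the counts at which the move starts. Its \emph{gain} is the resulting decrease in $L$ at all large horizons, and is given by Equation~\eqref{eq:swap}.
\begin{itemize}
\item A \emph{swap} exchanges the actions in the two slots of a turn at $(i,j)$. If the slots are $d$ time steps apart, the gain is $d(\R_{1,i}-\R_{2,j})f$ at an $A$-turn, and the negative of this at a $B$-turn.
\item If the path visits $(m,m)$, $(m+1,m+1)$ and $(m+2,m+2)$, a \emph{double move} fills the four slots after $(m,m)$ with $1,1,2,2$. For some integers $d_1,d_3\ge0$ and $d_2\ge1$, its gain is
\begin{equation}\label{eq:double}
d_1(\R_{1,m}-\R_{2,m})f+d_2(\R_{1,m+1}-\R_{2,m})f+d_3(\R_{1,m+1}-\R_{2,m+1})f .
\end{equation}
\end{itemize}
A \emph{mixture} picks one of finitely many moves at random before time $1$.

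\begin{lemma}\label{lem:pair}
Some mixture of moves has gain at least $c(v_1+v_2)$ on $[0,1]^2$, with $c>0$.
\end{lemma}
\begin{proof}
Every gain has the form $G=v_1G_1+v_2G_2$ with polynomials $G_1,G_2$. On the compact set
\[
\Omega=\{(p_1,p_2,w)\in[0,1]^3:\ v_1=w(v_1+v_2)\},
\]
define $\tilde G=wG_1+(1-w)G_2$. Away from the four corners of the square, $w$ is determined by $(p_1,p_2)$ and $\tilde G=G/(v_1+v_2)$. Such points are dense in $\Omega$, so $\tilde G$ is determined by $G$.

The functions $\tilde G$ arising from mixtures form a convex set. It suffices to show that one of them is strictly positive on $\Omega$. Suppose not. Separating this set from the open cone of strictly positive continuous functions gives a probability measure $\mu$ on $\Omega$ such that
\begin{equation}\label{eq:dual}
\int\tilde G\,d\mu\le0\quad\text{for every move.}
\end{equation}
This inequality is unaffected by positive scaling, so it applies to every observable $f$. We derive a contradiction.

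\emph{Step 1: $w$ is constant.} Let $s_{ij}=\alpha_j/(\alpha_i+\alpha_j)$, and fix a monomial $f$ in $p_1,p_2$. Since $\beta_m/\alpha_m\to0$, the swap at an $A$-turn satisfies
\[
\frac{\tilde G}{d(\alpha_i+\alpha_j)}=(w-s_{ij})f+o(1)
\]
uniformly on $\Omega$ as $i,j\to\infty$. At a $B$-turn the sign is reversed. The first $B$-turn after an $A$-turn at $(i,j)$ is at some $(i',j+1)$ with $i'\ge i$, and $s_{i',j+1}\ge s_{i,j+1}=s_{ij}-o(1)$. Along a subsequence, therefore, $s_{ij}\to s$ and $s_{i',j+1}\to s'\ge s$. Equation~\eqref{eq:dual} yields
\[
0\le\int(w-s')f\,d\mu\le\int(w-s)f\,d\mu\le0 .
\]
Thus $\int(w-s)f\,d\mu=0$ for every polynomial $f$ in $p_1,p_2$. Taking $f=v_1-s(v_1+v_2)$, which equals $(w-s)(v_1+v_2)$ on $\Omega$, shows that $w=s$ almost everywhere off the corners. Taking $f=G_1-G_2$ shows that replacing $w$ by $s$ everywhere preserves Equation~\eqref{eq:dual}. We may therefore assume that $w=s$ almost surely.

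\emph{Step 2: the open square has positive mass.} If $s=1$, a swap at an $A$-turn with $f=1$ has $\tilde G=d\alpha_i>0$ almost surely, contradicting Equation~\eqref{eq:dual}. A $B$-turn excludes $s=0$ in the same way. Hence, almost surely, $v_1=0$ if and only if $v_2=0$. So $\mu$ is carried by the open square and the corners. A swap at a late $A$-turn with $f=v_1$ has
\[
\tilde G=d\big[s\big(\alpha_iv_1+\beta_i(1-6v_1)\big)-(1-s)\alpha_jv_1\big].
\]
This equals $ds\beta_i>0$ at the corners, so they cannot carry all of the mass.

\emph{Step 3: the path is eventually balanced.} Suppose that the second count exceeds the first by at least two infinitely often. Their difference then has arbitrarily late local maxima of height at least two. Such a maximum is the middle point of an $A$-turn at $(i,j)$ with $j>i$, and we may take $i\ge m_0$. Lemma~\ref{lem:unbalanced} gives a swap with $\tilde G\ge0$ on $\Omega$ and $\tilde G>0$ on the open square. By Step 2, this contradicts Equation~\eqref{eq:dual}. The same argument applies with the arms exchanged.

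So the counts eventually differ by at most one, and the path visits $(m,m)$ for all large $m$. In particular $s=\frac12$, and $\mu$ is carried by the set $v_1=v_2$. This set is the union of the diagonals $p_2=p_1$ and $p_2=q_1$. Relabeling the outcomes of arm $2$ preserves the family of moves, so we may assume that the diagonal $p_2=p_1$ has positive mass.

\emph{Step 4: leaving balance is profitable.} Consider the double move at $(m,m)$ with
\[
f_m=\sum_{k=0}^m\binom{2m}{2k}(p_1p_2)^k(q_1q_2)^{m-k}.
\]
It acts only when the two sample means are equal. The polynomial $f_m$ is invariant under reflection in either diagonal, so $D_1^2f_m=D_2^2f_m$ on both. There the first and third terms of Equation~\eqref{eq:double} vanish. Write $v=v_1=v_2$ and $y=1-4v$. On the diagonals, with $w=\frac12$, the function $\tilde G$ is thus a positive constant multiple of
\[
H_m=-\frac{\lambda_m}mf_m-\frac{D_1^2f_m}{mv},\qquad\text{where}\quad\lambda_m=\frac{\alpha_m-\alpha_{m+1}}{\beta_m-\beta_{m+1}}\sim\frac m3 .
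\]
At the corners, $H_m$ is defined by continuity. By Equation~\eqref{eq:score}, $D_1^2$ multiplies the $k$-th term of $f_m$ by $(k-mp_1)^2-mv$.

On the diagonal $p_1=p_2=p$, the polynomial $f_m$ is the probability $e_m=(1+y^m)/2$ that $2m$ tosses contain an even number of ones. Applying Equation~\eqref{eq:score} to the terms of $e_m$ gives $D_1^2f_m=\frac14D^2e_m-\frac12mv\,e_m$. Differentiating the closed form gives $D^2e_m=mv\,y^{m-1}\big(2m(1-y)-1-y\big)$. Hence
\[
H_m=\Big(\frac12-\frac{\lambda_m}m\Big)\frac{1+y^m}2-\frac14y^{m-1}\big(2m(1-y)-1-y\big).
\]
This is bounded uniformly in $m$, because $my^{m-1}(1-y)\le1$. It tends to $\frac1{12}$ for $y<1$ and to $\frac23$ for $y=1$.

On the diagonal $p_2=q_1$, each product $(p_1p_2)^k(q_1q_2)^{m-k}$ equals $v^m$, so $f_m=(1-y)^m/2$. Under weights proportional to $\binom{2m}{2k}$ with $m\ge2$, the index $k$ has mean $m/2$ and variance $m/8$. Hence
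\[
H_m=-\frac{\lambda_m}{2m}(1-y)^m-2(1-y)^{m-1}\Big(\frac18+\frac{my}4-v\Big).
\]
This is also uniformly bounded. It tends to $0$ except at $y=0$, which is the point shared with the first diagonal.

By dominated convergence, $\lim_m\int H_m\,d\mu\ge\frac1{12}\,\mu(p_1=p_2)>0$. This contradicts Equation~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cumulative}]
Choose a pair of arms uniformly at random, and apply the mixture that Lemma~\ref{lem:pair} gives for that pair. The gain is at least a positive multiple of $V$. Only finitely many moves are involved, so all of them are complete by some deterministic time $T_0$.

Now let $\rho$ be round robin. For $n=2$, a double move changes $1,2,1,2$ into $1,1,2,2$ and is itself a swap. So Lemma~\ref{lem:pair} gives a mixture of swaps within the first $r$ rounds, with gain at least $c_*(v_1+v_2)$, where $r$ and $c_*$ are absolute constants.

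For general $n$, let $k=\lfloor n/2\rfloor$. Arms $a$ and $a+k$ trace the same lattice path as for $n=2$, and consecutive slots are $d\ge k$ steps apart. Use the same mixture, multiplying the probability of each swap by $k/d$. The gain is at least $kc_*(v_a+v_{a+k})$. Disjoint pairs can be treated simultaneously. Choose by a fair toss between the pairs with $1\le a\le k$ and those with $n-2k<a\le n-k$. Each family consists of disjoint pairs, and together they cover all arms. The gain is at least $kc_*V/2$, and $T_0\le rn$.
\end{proof}

\begin{remark}
A lower bound on $h$ is necessary. If $t$ is the first time at which the counts of a policy can differ from those of round robin, then by Theorem~\ref{th:single}(a) the policy has strictly larger loss at horizon $t+1$ for some $\bp$.
\end{remark}

\section{Learning Without Losing to the Baseline}\label{sec:learn}
The policy $\pi_0$ eventually returns to $\rho$, so it does not learn the greedy allocation. We now spend half of its gain on learning. Assume that $N^\rho_{a,t}\ge\lambda t$ for some $\lambda>0$ and all $a,t$. This holds for round robin and for the greedy sequence of any guess in $(0,1)^n$.

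Since the gain is proportional to $V$, the cost of learning must be as well. The policy therefore stays with $\rho$ while all variances look small. It also estimates the variances from a short prefix of the data, which keeps the counts nearly independent of the sample means. For $t\ge1$, let
\[
k_t=\lceil\sqrt t\,\rceil,\qquad\epsilon_t=t^{-1/5},\qquad\hat v_{a,t}=\frac1{2k_t}\sum_{i=1}^{k_t}(Z_{a,2i-1}-Z_{a,2i})^2 ,
\]
so that $\E[\hat v_{a,t}]=v_a$. The predictions remain the sample means of all observations.

\begin{algorithm}[ht]
\caption{Learning from a baseline sequence}\label{alg:learn}
\begin{algorithmic}[1]
\Require the policy $\pi_0$ of Theorem~\ref{th:cumulative}, an integer $T\ge T_0$
\State Follow $\pi_0$ up to the first time $\tau\ge T$ at which $\sum_a\hat v_{a,\tau}\ge\tau^{-1/20}$ (possibly $\tau=\infty$)
\For{$t=\tau,\tau+1,\dots$}
\State At time $t+1$, select an arm maximizing $(\hat v_{a,t}+\epsilon_t)/\big(N_{a,t}(N_{a,t}+1)\big)$
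\EndFor
\end{algorithmic}
\end{algorithm}

Ties in Algorithm~\ref{alg:learn} go to the arm with the smallest index.

\begin{theorem}\label{th:learn}
Suppose that $N^\rho_{a,t}\ge\lambda t$ for all $a,t$, and let $c,T_0$ be as in Theorem~\ref{th:cumulative}. There are constants $T$ and $B$, depending only on $\rho$, such that the policy $\pi$ of Algorithm~\ref{alg:learn} satisfies
\[
L(\bp,h,\pi)\le\min\Big\{L(\bp,h,\rho)-\frac c2\,V,\ \ L(\bp,h,\pi^g)+B\Big\}
\]
for all $\bp\in[0,1]^n$ and all $h\ge T_0$. Here $\pi^g$ is the greedy sequence for the true $\bp$.
\end{theorem}
\begin{proof}
The letter $C$ denotes constants that depend only on $n$ and $\lambda$, and in particular not on $T$. We take $T$ large in terms of $n$ and $\lambda$, and fix $t\ge T$.

\emph{Step 1: all counts are large.} If $\tau\ge t/2$, then $N_{a,t}\ge\lambda t/2$ for all $a$. Otherwise, some arm $b$ is selected at least $t/(2n)$ times during $(\tau,t]$. Let $s+1$ be the last of these times. Both $s$ and $N_{b,s}$ are at least $t/(2n)$, and the selection rule gives, for every $a$,
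\begin{equation}\label{eq:last}
\frac{\hat v_{a,s}+\epsilon_s}{(N_{a,t}+1)^2}\le\frac{4n^2(\hat v_{b,s}+\epsilon_s)}{t^2}.
\end{equation}
Since $\epsilon_t\le\epsilon_s\le1$ and $0\le\hat v\le\frac12$, in both cases $N_{a,t}\ge t^{9/10}/C\ge2k_t$. This bound uses only earlier decisions. By induction, the observations needed for $\hat v_{a,t}$ are available at time $t$.

\emph{Step 2: reduction to the counts.} The counts of $\pi_0$ are deterministic from time $T_0$ on. So $N_t$ is a function of the first $2k_t$ observations of the arms. Let $S_a=\sum_{i\le2k_t}(Z_{a,i}-p_a)$. Conditionally on those observations, the error of arm $a$ is $\big(S_a^2+(N_{a,t}-2k_t)v_a\big)/N_{a,t}^2$. As $\E[S_a^2]=2k_tv_a$, Step 1 gives
\begin{equation}\label{eq:decouple}
\ell_t(\bp,\pi)\le\E\,F(N_t)+CVt^{-13/10}.
\end{equation}
Since $F(N_t)\le V$, an event of probability at most $Ct^{-2}$ contributes at most $CVt^{-2}$ to $\E\,F(N_t)$.

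\emph{Step 3: small variances.} Suppose that $V\le e^{-2}t^{-1/20}$. For $T\le s\le t$, the event $\tau=s$ requires at least $r_s=2k_ss^{-1/20}$ unequal pairs, while their expected number is $2k_sV$. Since $r_s\ge2s^{9/20}\ge40$, Chernoff's bound gives
\[
\Pr(\tau=s)\le\big(e^{-1}(s/t)^{1/20}\big)^{r_s}\le e^{-r_s}s^2t^{-2}.
\]
Summing over $s$ shows that $N_t=N^\rho_t$ except with probability $Ct^{-2}$.

\emph{Step 4: larger variances.} Suppose that $V>e^{-2}t^{-1/20}$. Let $\mathcal E$ be the event that $|\hat v_{a,s}-v_a|\le\epsilon_s$ for all $a$ and all integers $s\in[\sqrt t,t]$. By Hoeffding's inequality, it fails with probability at most $2nt\exp(-8t^{1/20})\le Ct^{-2}$. Put $\epsilon=t^{-1/10}$. Then $\epsilon_s\le\epsilon$ for these $s$, and $\epsilon\le CVt^{-1/20}$.

Assume that $\mathcal E$ holds and that $\tau<t$. Let $\Lambda=\max_a\sigma_a/(N_{a,t}+1)>0$. Then $\Lambda\le C\sqrt V/t$. Indeed, for $\tau\ge t/2$ this follows from $N_{a,t}\ge\lambda t/2$. For $\tau<t/2$ it follows from Equation~\eqref{eq:last}, in which $s\ge t/(2n)\ge\sqrt t$.

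Consider any arm $b$. If it is selected at a time $s+1\le t$ with $s\ge\max(\tau,\sqrt t)$, the last such selection gives $(v_b+2\epsilon)/(N_{b,t}-1)^2\ge\Lambda^2$. If not, then $N_{b,t}\le N_{b,\tau}+\sqrt t$. Also $N_{b,t}+1\ge\sigma_b/\Lambda$ by the definition of $\Lambda$. With $x_b=\max(N_{b,\tau},\sigma_b/\Lambda)$, we obtain
\[
x_b-1\le N_{b,t}\le x_b+\sqrt t+\sqrt{2\epsilon}/\Lambda .
\]
The point $x_b$ minimizes $\phi_b(x)=v_b/x+\Lambda^2x$ over $x\ge N_{b,\tau}$. Between $x_b$ and $N_{b,t}$ we have $x\ge\sigma_b/(2\Lambda)$, and so $|\phi_b'|\le3\Lambda^2$. Hence, for every real vector $M\ge N_\tau$ with $\sum_aM_a=t+n$,
\begin{equation}\label{eq:near}
F(N_t)-F(M)=\sum_b\big(\phi_b(N_{b,t})-\phi_b(M_b)\big)\le3n\big(\Lambda^2\sqrt t+\Lambda\sqrt{2\epsilon}\big)\le CVt^{-41/40}.
\end{equation}

\emph{Step 5: comparison with $\rho$.} If $\tau\ge t$, then $N_t=N_t^\rho$. If $\tau<t$, then $M=N_t^\rho$ is allowed in Equation~\eqref{eq:near}, because $N_\tau=N_\tau^\rho$. Steps 2--4 therefore give, for all $\bp$ and all $t\ge T$,
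\begin{equation}\label{eq:baseline}
\ell_t(\bp,\pi)\le\ell_t(\bp,\rho)+CVt^{-41/40}.
\end{equation}
Choose $T$ so large that $C\sum_{t\ge T}t^{-41/40}\le c/2$. Before time $T$ the policy is $\pi_0$, so Theorem~\ref{th:cumulative} gives the first bound.

\emph{Step 6: comparison with $\pi^g$.} Let $t\ge T^2$. If $V\le2t^{-1/40}$, then Equation~\eqref{eq:baseline} and $\ell_t(\bp,\rho)\le V/(\lambda t)$ give $\ell_t(\bp,\pi)\le Ct^{-41/40}$. Otherwise Step 4 applies. On $\mathcal E$, at $s=\lceil\sqrt t\,\rceil\ge T$, we have $\sum_a\hat v_{a,s}\ge V-n\epsilon\ge s^{-1/20}$. Thus $\tau\le\lceil\sqrt t\,\rceil$. Take $M_a=N_{a,\tau}+(t-\tau)\sigma_a/\sum_b\sigma_b$ in Equation~\eqref{eq:near}. By Equation~\eqref{eq:oracle},
\[
F(M)\le\frac{(\sum_a\sigma_a)^2}{t-\tau}\le\ell_t(\bp,\pi^g)+Ct^{-3/2}.
\]
Together with Equation~\eqref{eq:decouple}, this shows that $\ell_t(\bp,\pi)\le\ell_t(\bp,\pi^g)+Ct^{-41/40}$ in both cases. The excess is summable, and the times $t<T^2$ contribute at most $nT^2$. This proves the second bound.
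\end{proof}

\section{Discussion and Future Work}
This paper showed that round robin is admissible at every individual time step but inadmissible for the cumulative error, and that the slack is enough to pay for learning the greedy allocation. The improvement at equal variances comes entirely from the second term of Lemma~\ref{lem:identity}, which records the dependence between counts and outcomes. Our results therefore concern the sample mean, as in \cite{satsangi}; other estimators would need their own analysis.

The constants are not optimized. The constants $c$ and $T_0$ come from a separation argument and are not explicit, and our proof requires a very large $T$. Theorem~\ref{th:learn} thus establishes that the two guarantees are compatible, and it does not provide a practical policy. It remains open to find the shortest horizon at which round robin is dominated, the smallest regret against the greedy policy that is compatible with dominating it, and the admissible allocations with counts below $m_0$.

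\end{document}
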